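# Curvature and Minimax Estimation in $L_p$ Sobolev Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

A function from an $L_p$ Sobolev class, $1\le p\le2$, is observed in Gaussian white noise on $\mathbf R^d$, directly or through its Riesz potential. The class is defined by a moment condition on the Fourier transform, and $p=1$ gives Barron's class. We estimate a partial derivative on a submanifold, with $L_\tau$ loss. For $2\le\tau\le\infty$ and smoothness above an explicit threshold, we find the minimax rate, up to logarithmic factors, on affine subspaces, on hypersurfaces with nonvanishing Gaussian curvature, on cylinders over such hypersurfaces, and on every regular real analytic curve. When $p<2$ the rate can depend on the curvature. For example, estimate a directly observed Barron function with $L_2$ loss on a manifold of dimension $d/2$. As $d\to\infty$, the exponent of the rate tends to $0$ on an affine subspace and to $1/3$ on a generic quadratic manifold. For $L_1$ loss on the sphere we give a formula for the exponent which holds for all admissible parameters if and only if the local Fourier restriction conjecture is true. For Barron functions and $\tau\ge2$, the rates carry over to regression with uniform random design.

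**Mathematics Subject Classifications:** 62G05, 62G08, 42B10

**Key Words:** Barron class, covariate shift, curse of dimensionality, Fourier restriction, minimax risk, optimal recovery.

**Short title:** Curvature and Minimax Estimation

## 1 Introduction

By estimation on a submanifold we mean that a function is observed with noise in the whole space, while the error is measured in $L_\tau(\mu)$ for a probability measure $\mu$ on a set of lower dimension. This is the situation when a regression function is learned from a spread-out design and then used on inputs which obey constraints. The corresponding problem of optimal recovery replaces the noise by an arbitrary perturbation of small $L_2$ norm.

We study both problems over $L_p$ Sobolev classes, which bound the $L_p$ norm of $\|\omega\|^s\widehat f(\omega)$. The noise level is $\epsilon$, and a risk of order $\epsilon^\kappa$, up to logarithms, is said to have exponent $\kappa$. The following earlier work is closest.

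1. **Estimation at a point.** Here linear estimators are nearly minimax, and the risk is determined by optimal recovery; see Donoho and Liu (1991) and Donoho (1994). Klemelä (n.d.), which is our starting point, solves the recovery problem for $L_p$ Sobolev classes, exactly or up to constants. For $p=1$ the exponent is $2s/(2s+d)$, which tends to zero as $d$ grows.

2. **Estimation on a cube.** The class with $p=1$ is known for rates in integrated loss which do not deteriorate with the dimension; see Barron (1993, 1994). The minimax exponent is $(2s+d)/(2s+2d)>1/2$; see Ma and Yang (2026). Klemelä (n.d., Section 2.4.2) draws attention to the contrast between integrated and pointwise loss.

3. **Classical smoothness classes.** For Sobolev and Besov classes the minimax risk is typically the larger of a "dense" term and a "sparse" term, the latter given by optimal recovery; see Nemirovskii (1985) and Donoho, Johnstone, Kerkyacharian and Picard (1995). Rates under covariate shift for Hölder classes are expressed through the masses of small balls; see Kpotufe and Martinet (2021) and Pathak, Ma and Wainwright (2022). Such quantities detect the dimension of a manifold but not its shape.

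4. **Fourier restriction.** Bounds for $f$ in $L_\tau(\mu)$ in terms of $\|\widehat f\|_p$ do depend on shape. See Tomas (1975) and Stein (1993) for hypersurfaces, Mockenhaupt (2000) for measures with Fourier decay, and Zygmund (1974), Christ (1985) and Drury (1985) for curves.

In this article we ask what happens between the point and the cube, and where the curse of dimensionality sets in. For $p=1$, direct observations, $L_2(\mu)$ loss and any $s>0$, we obtain the following exponents.

| Support of $\mu$ | Minimax exponent |
|---|---|
| affine subspace of dimension $m$ | $\min\left\{\frac{2s}{2s+d-m},\ \frac{2s+m}{2s+d+m}\right\}$ |
| sphere | $\frac{2s+d-1}{2s+2d-1}$ |
| the curve $(u,u^2,\dots,u^d)$ | $\min\left\{\frac{2s+1}{2s+d+1},\ \min_{1\le j\le d}\frac{2s+1/j}{2s+d-(j-1)/2}\right\}$ |

On flat sets the curse is thus governed by the codimension. Curvature can remove it: on generic quadratic manifolds of dimension proportional to $d$, the exponent stays away from zero. Linear estimators do not share these gains, since for every $\mu$ their exponent is at most the pointwise one. To our knowledge, this dependence of minimax rates on the curvature of the set of estimation has not been found before.

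Restriction estimates describe the recovery problem, but white noise has infinite energy and the statistical rate is often slower. Our main tool is a form of Tomas's argument which improves, by an explicit factor, on the cells of a covering of the class. The coverings come from Maurey's empirical method (Pisier 1981, Carl 1985), applied in a maximum norm as in Rudelson and Vershynin (2008). The estimator is a polyhedral estimator in the sense of Juditsky and Nemirovski (2020). It is built from tests against the cells, an idea which goes back to Le Cam (1973) and Birgé (1983).

The results are stated in Section 2. After the setting, we treat submanifolds in Section 2.2, curves in Section 2.3, $L_1$ loss in Section 2.4, the curse of dimensionality in Section 2.5, and regression in Section 2.6. Section 3 contains the proofs and Section 4 a discussion.

## 2 Results

### 2.1 The setting

**Smoothness condition.** Let $d\ge2$ and $\widehat f(\omega)=(2\pi)^{-d}\int f(x)e^{-\mathrm i\omega\cdot x}dx$. Fix $1\le p\le2$, $L>0$, $\gamma\ge0$ and a multi-index $\alpha_0$ with $|\alpha_0|=r$. Put
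$$\nu=1/p-1/2,\qquad s=\beta-d\nu ,$$
where $\beta$ is the smoothness index of Klemelä (n.d.). The Riesz potential, called the Riesz transform there, is defined by $(I_\gamma f)^\wedge(\omega)=\|\omega\|^{-\gamma}\widehat f(\omega)$. Let $\mathcal F$ be the set of real $f\in L_2(\mathbf R^d)$ with
$$\int \|\omega\|^{sp}|\widehat f(\omega)|^p\,d\omega\le L^p ,$$
for which $I_\gamma f\in L_2$ and $(1+\|\omega\|)^r\widehat f\in L_1$. The last two conditions only ensure that the objects below are defined.

**Minimax risk and the modulus of continuity.** We observe
$$dY(x)=(I_\gamma f)(x)\,dx+\epsilon\,dW(x),\qquad x\in\mathbf R^d .$$
Let $\mu$ be a known compactly supported probability measure, and let $\|\cdot\|_{\tau,\mu}$ be the norm of $L_\tau(\mu)$. Define
$$\mathcal R_\epsilon=\inf_{F}\sup_{f\in\mathcal F}E_f\|F-f^{(\alpha_0)}\|_{\tau,\mu},\qquad \Omega(\epsilon)=\sup\{\|f^{(\alpha_0)}\|_{\tau,\mu}:f\in\mathcal F,\ \|I_\gamma f\|_2\le\epsilon\},$$
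where the infimum is over all estimators. The modulus $\Omega(\epsilon)$ is the error of optimal recovery up to a factor $2$; see Micchelli and Rivlin (1977).

We write $\ell=\log(1/\epsilon)$ and take $\epsilon$ small. Positive constants $c,C$ may change from line to line. They may depend on $d$, $\mu$ and the parameters, but not on $\epsilon$.

**The exponents.** For a triple $(\xi,\eta,\zeta)$ of nonnegative numbers put
$$N=s-r+\nu\xi-\frac{\xi-\eta}{2}+\frac{\zeta}{\tau},\qquad D=s+\gamma+\nu\xi+\frac\eta2,\qquad \kappa(\xi,\eta,\zeta)=\frac ND. \tag{1}$$
The triple describes a subproblem at frequency $R$: there are $R^\eta$ bumps, their common spectrum has volume $R^\xi$, and together they cover $\mu$-mass $R^{-\zeta}$.

A finite set $\mathcal V$ of triples is *admissible* if $N>0$ on $\mathcal V$. This is a lower bound on $s$. Our sets contain the origin, so admissibility includes $s>r$. Let $\kappa(\mathcal V)$ be the minimum of $\kappa$ over $\mathcal V$, and let $\kappa_0(\mathcal V)$ be the minimum over the triples with $\eta=0$.

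### 2.2 Rates on submanifolds

**Condition for the upper bound.** Write $\widetilde\mu(\omega)=\int e^{\mathrm i\omega\cdot x}d\mu(x)$. For $0<m<d$ and $0\le b\le m$ consider the condition
$$\mu(B(x,\rho))\le C\rho^m,\qquad |\widetilde\mu(\omega)|\le C\|\omega\|^{-b/2}\qquad\text{for all }x,\rho,\omega. \tag{2}$$
With $\bar m=d-m$, define
$$\mathcal V_{m,b}=\{(0,0,0),\ (d,0,m),\ (d,m,0),\ (\bar m+b/2,\,0,\,b/2),\ (\bar m+b,\,b,\,0)\}.$$

**Condition for the lower bound.** A *surface measure* is a probability measure with a smooth compactly supported density on a smooth embedded submanifold. For integers $0\le b\le m$ and $0<m<d$, an *$(m,b)$-cylinder* is a product of a $b$-dimensional surface measure in $\mathbf R^{\bar m+b}$ and a smooth compactly supported probability density on $\mathbf R^{m-b}$. When $b=0$ the first factor is a point mass. Every $m$-dimensional surface measure is an $(m,m)$-cylinder.

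**The result.**

**Theorem 1** *Let $1\le p\le2$ and $2\le\tau\le\infty$, and let $\mathcal V=\mathcal V_{m,b}$ be admissible. Consider the inequalities*
$$c\,\epsilon^{\kappa(\mathcal V)}\le\mathcal R_\epsilon\le C\ell^6\epsilon^{\kappa(\mathcal V)},\qquad c\,\epsilon^{\kappa_0(\mathcal V)}\le\Omega(\epsilon)\le C\ell^6\epsilon^{\kappa_0(\mathcal V)} . \tag{3}$$
*The upper bounds hold for every $\mu$ satisfying (2). The lower bounds hold for every $(m,b)$-cylinder.*

Theorem 1 is proved in Section 3.3.

**Remark 1.** Both bounds apply on affine subspaces, with $b=0$. Both apply on hypersurfaces with nonvanishing Gaussian curvature, where (2) holds with $b=m=d-1$ (Stein 1993, Chapter VIII). Both apply on cylinders over such hypersurfaces, with $b$ equal to the dimension of the curved factor.

**Remark 2.** Two of the exponents are
$$\kappa(d,m,0)=\frac{\beta-r-\bar m/2}{\beta+\gamma+m/2},\qquad \kappa(d,0,m)=\frac{\beta-r-d/2+m/\tau}{\beta+\gamma}.$$
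The second reduces to the pointwise exponent of Klemelä (n.d.) when $m=0$. For $p=2$ one of these two is always the smallest, and curvature plays no role.

### 2.3 Rates on analytic curves

**The type of a curve.** Let $g$ be a real analytic map from an open interval containing $[0,1]$ to $\mathbf R^d$, with $g'\ne0$ everywhere. Let $\mu$ be the image under $g$ of Lebesgue measure on $[0,1]$, and let $d'$ be the dimension of the affine hull of the curve. Straight lines are covered by Theorem 1, so we assume $d'\ge2$.

For $i\le d'$, let $a_i(u)$ be the least $l$ such that $g'(u),\dots,g^{(l)}(u)$ span a space of dimension $i$. Then $1=a_1(u)<\dots<a_{d'}(u)$, and $a_i(u)=i$ outside a finite subset of $[0,1]$. Put
$$X_u(\zeta)=d-d'+\sum_{i=1}^{d'}\min\{a_i(u)\zeta,1\}.$$
Let $\mathcal V_g$ consist of $(0,0,0)$, $(d,1,0)$ and the triples
$$(X_u(\zeta),0,\zeta),\qquad u\in[0,1],\quad \zeta\in\{0,1/a_1(u),\dots,1/a_{d'}(u)\}.$$

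**The result.**

**Theorem 2** *Let $1\le p\le2$ and $2\le\tau\le\infty$, let $\mu$ be as above, and let $\mathcal V=\mathcal V_g$ be admissible. Then all the inequalities in (3) hold.*

Theorem 2 is proved in Section 3.4.

**Remark 3.** On affine subspaces, hypersurfaces with nonvanishing curvature, and analytic curves, the theorems say that $\mathcal R_\epsilon$ equals $\Omega(\epsilon)+\epsilon^{\kappa(d,m,0)}$ up to logarithms. This dichotomy fails for the circular cylinder in $\mathbf R^3$. If $p=1$, $r=\gamma=0$, $\tau=2$ and $0<s<1/2$, its exponent is $(2s+1)/(2s+3)$. This is smaller than both the recovery exponent and the dense exponent $(2s+2)/(2s+5)$.

**Remark 4.** For $(m,b)$-cylinders and curves, the part of admissibility which goes beyond $s>r$ is necessary. If $N\le0$ at a nonzero triple of $\mathcal V$, then $\mathcal R_\epsilon$ does not tend to zero. Indeed, $D>N$ at such a triple, and one can let $R\to\infty$ in Lemma 11.

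### 2.4 The $L_1$ loss and the restriction conjecture

We say that $\mu$ has property $\mathrm{Res}(q,\tau)$ if for every $\delta>0$ there is $C_\delta$ such that
$$\|f\|_{\tau,\mu}\le C_\delta R^\delta\|\widehat f\|_q$$
whenever $R\ge1$ and $\widehat f\in L_q$ is supported in $B(0,R)$. For the sphere, $\mathrm{Res}(2d/(d+1),1)$ is the local form of Stein's restriction conjecture. It follows from the usual form by Hölder's inequality.

**Theorem 3** *Let $\tau=1$, let $\mu$ be a surface measure of dimension $d-1$, and let $\mathcal V=\{(0,0,0),(d,d-1,0)\}$. The following are equivalent.*

*(a) The measure $\mu$ has property $\mathrm{Res}(2d/(d+1),1)$.*

*(b) For all $p\in[1,2]$, $\beta$, $\gamma$ and $\alpha_0$ for which $\mathcal V$ is admissible, $\mathcal R_\epsilon=\epsilon^{\kappa(\mathcal V)+o(1)}$ as $\epsilon\to0$.*

Theorem 3 is proved in Section 3.5. Property (a) holds for the circle (Zygmund 1974). A proof for the sphere in $\mathbf R^3$ is announced in OpenAI (2026).

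### 2.5 Curse of dimensionality and curvature

In this section $p=1$, $r=\gamma=0$ and $s>0$. Every set of triples is then admissible. For $\tau=2$ we have
$$\kappa(\xi,\eta,\zeta)=\frac{2s+\eta+\zeta}{2s+\xi+\eta}, \tag{4}$$
which gives the table in the Introduction. On affine subspaces the exponent tends to zero as the codimension grows. Quadratic manifolds behave differently.

**Corollary 4** *Let $p=1$, $r=\gamma=0$, $\tau=2$, and fix $s>0$. Let $d\to\infty$ and $m/d\to\varrho\in(0,1)$. There are numbers $\kappa_d^-$ and $\kappa_d^+$, both tending to*
$$\min\left\{\frac{\varrho}{2-\varrho},\ \frac{\varrho}{1+\varrho}\right\},$$
*with the following property. For each large $d$, almost all symmetric $m\times m$ matrices $Q_1,\dots,Q_{\bar m}$, and every surface measure on $\{(x,x^TQ_1x,\dots,x^TQ_{\bar m}x):x\in\mathbf R^m\}$,*
$$c\,\epsilon^{\kappa_d^+}\le\mathcal R_\epsilon\le C\ell^6\epsilon^{\kappa_d^-}.$$

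The next theorem needs no geometric assumption. It shows that the exponent stays away from zero as $s\to0$ if and only if $\mu$ has a restriction property with some $q>1$.

**Theorem 5** *Let $p=1$, $r=\gamma=0$ and $1\le\tau\le\infty$, and let $\mu$ be any compactly supported probability measure. For every $s>0$,*
$$c\,\Omega(\epsilon)\le\mathcal R_\epsilon\le C\ell^6\inf_{\epsilon\le\delta\le1}\{\Omega(\epsilon/\delta)+\delta\}. \tag{5}$$
*Let $0<a<1$ and $q=2/(2-a)$. If $\mathrm{Res}(q,\tau)$ holds, then $\mathcal R_\epsilon\le C\ell^6\epsilon^{a/(1+a)}$ for every $s>0$. Conversely, if $\mathcal R_\epsilon=O(\epsilon^a)$ for every $s>0$, then $\mathrm{Res}(q,\tau)$ holds.*

Corollary 4 and Theorem 5 are proved in Section 3.6.

**Remark 5.** Let $\tau=2$. For every $\mu$, an estimator of the form $F(x)=\int K_x\,dY$ has maximal mean squared risk at least $c\,\epsilon^{4s/(2s+d)}$. Linear estimators therefore never improve on the pointwise rate. This is also proved in Section 3.6.

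### 2.6 Regression function estimation

Let $Y_i=f(X_i)+w_i$, $i=1,\dots,n$. The $X_i$ are i.i.d. and uniform on $[-\pi,\pi]^d$. The errors $w_i$ are i.i.d., independent of the design, with mean $0$ and variance $1$. Let $\mathcal R^{(n)}$ be the minimax risk for estimating $f$ in $L_\tau(\mu)$, over real $f$ with $\int(1+\|\omega\|)^s|\widehat f(\omega)|\,d\omega\le L$.

**Theorem 6** *Let $s>0$ and $2\le\tau\le\infty$, and let $\mu$ be supported in $(-\pi,\pi)^d$. Take $p=1$, $r=\gamma=0$ and $\epsilon=n^{-1/2}$. Under the respective assumptions on $\mu$, the upper bounds for $\mathcal R_\epsilon$ in Theorems 1 and 2 hold for $\mathcal R^{(n)}$. If the errors are Gaussian, so do the lower bounds.*

Theorem 6 is proved in Section 3.7.

## 3 Proofs

Fix a real Schwartz function $\varphi$ such that $\widehat\varphi$ is supported in the open ball $B(0,1/2)$ and $\varphi\ge1$ on $B(0,1)\cup\operatorname{supp}\mu$. In the upper bounds, $R,k,t,T$ denote powers of two.

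### 3.1 Construction of the estimator

**Reduction to trigonometric sums.** For $R\ge4$ let $J_R=\{j\in\mathbf Z^d:R/4\le\|j\|_\infty<R/2\}$. This set has at most $R^d$ elements. For $v\in\mathbf C^{J_R}$ put $Sv(x)=\sum_jv_je^{\mathrm ij\cdot x}$, and write $\langle e,v\rangle=\sum_j\bar e_jv_j$. For a multi-index $\alpha$ let
$$\theta^\alpha_j=\int_{j+[-1/2,1/2)^d}(\omega-j)^\alpha(\mathrm i\omega)^{\alpha_0}\widehat f(\omega)\,d\omega,\qquad \theta^{\alpha,R}=(\theta_j^\alpha)_{j\in J_R}.$$
Expanding $e^{\mathrm i(\omega-j)\cdot x}$ in a power series gives
$$f^{(\alpha_0)}(x)=\sum_\alpha\frac{(\mathrm ix)^\alpha}{\alpha!}\Big(\theta_0^\alpha+\sum_RS\theta^{\alpha,R}(x)\Big). \tag{6}$$
Since $\sum_\alpha\sup_{x\in\operatorname{supp}\mu}|x^\alpha|/\alpha!<\infty$, it suffices to estimate the bracket with a risk bound that is uniform in $\alpha$.

Let $h$ be bounded with compact support. By Plancherel's theorem, $\int h\widehat f$ has an unbiased Gaussian estimator, linear in $h$, with variance at most $\epsilon^2\int|h|^2\|\omega\|^{2\gamma}d\omega$. Hence $\theta_0^\alpha$ is estimated with error $O(\epsilon)$. For $\theta=\theta^{\alpha,R}$ we observe $y=\theta+w$, where $w$ is centered Gaussian and
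$$\theta\in\Theta=\{v:\|v\|_p\le A\},\qquad E|\langle e,w\rangle|^2\le\sigma^2\|e\|_2^2,\qquad A=CR^{r-s},\quad\sigma=C\epsilon R^{r+\gamma}.$$
Blocks with $R>\epsilon^{-1/s}$ are estimated by zero. In Lemmas 7 and 8 we assume $R\le\epsilon^{-1/s}$, so that $\log R\le C\ell$.

**Coverings.** A *dictionary* $\mathcal G_R$ is a set of at most $CR^C$ vectors of $\mathbf C^{J_R}$ whose entries have modulus at most $1$. It will be chosen later. Put $\|v\|_*=\max_{e\in\mathcal G_R}|\langle e,v\rangle|$, and for $1\le k\le R^d$ and $t\ge1$ let
$$V(k,t)=\{v:\ \|v\|_2\le1,\ \ \|v\|_1\le\sqrt k,\ \ \|v\|_*\le\sqrt{k/t}\}.$$
The third condition is redundant when $t=1$.

Order the entries of $\theta\in\Theta$ by decreasing modulus, and let $\theta_{[k]}$ keep those with ranks in $[k,2k)$. These entries have modulus at most $Ak^{-1/p}$. Therefore
$$\theta=\sum_k\theta_{[k]},\qquad \theta_{[k]}\in\min\{\|\theta\|_2,Ak^{-\nu}\}\,V(k,1). \tag{7}$$

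**Lemma 7** *Let $U_t=C\sqrt\ell\,A\sum_kk^{-\nu}V(k,t)$, a Minkowski sum, with $C$ large enough. Then $\Theta\subset U_1$, and $\Theta$ is covered by $\exp(Ct\ell^2)$ translates of $U_t$.*

*Proof.* The inclusion follows from (7). A vector $v\in V(k,1)$ is a convex combination of $0$ and the coordinate vectors multiplied by $\pm2\sqrt k$ or $\pm2\mathrm i\sqrt k$. Let $\bar v$ be the average of $t$ independent draws from this combination. Hoeffding's inequality and a union bound over $\mathcal G_R$ give $E\|v-\bar v\|_*\le C\sqrt{k\ell/t}$. Assign to $v$ one value of $\bar v$ which satisfies this bound.

There are at most $(4R^d+1)^t$ such values. Two vectors with the same assigned value differ by an element of $C\sqrt\ell\,V(k,t)$. Apply this to each of the $O(\ell)$ terms in (7). □

**A norm for the noise.** The next lemma constructs a seminorm in which the noise is small and in which the recovery problem can be analyzed.

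**Lemma 8** *Let $T\le\epsilon^{-2}$. There are sets $E_t$ of unit vectors, $t=1,2,4,\dots,T$, with $|E_t|\le\exp(Ct\ell^2)$, such that the seminorm*
$$[u]=\max_{t\le T}\max_{e\in E_t}\frac{|\langle e,u\rangle|}{\ell\sqrt t}$$
*has the following property. Every $u\in\Theta$ with $[u]\le\sigma$ is the sum of a vector $u_\infty\in2U_T$ and $O(\ell)$ vectors $u'$, each of which satisfies, for some $t\le T$,*
$$u'\in2\Theta\cap2U_t,\qquad\|u'\|_2\le3\sigma\ell\sqrt t,\qquad\|u'\|_*\le2\sigma\ell R^{d/2}. \tag{8}$$

*Proof.* Let $\Theta'=\{v\in\Theta:\|v\|_*\le\sigma\ell R^{d/2}\}$. A *cell of level $t$* is a nonempty intersection of $\Theta'$ with one translate from each of the coverings of Lemma 7 with indices $1,2,4,\dots,t$. Cells are compact and convex, and there are at most $\exp(Ct\ell^2)$ of level $t$. For each of them take the point of least Euclidean norm and, if it is nonzero, put its direction in $E_t$. Add to $E_1$ the directions of the nonzero vectors of $\mathcal G_R$.

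If $u\in\Theta$ and $[u]\le\sigma$, then $u\in\Theta'$. Choose nested cells of all levels which contain $u$, and let $v_t$ be their points of least norm. Convexity gives $\operatorname{Re}\langle v_t,u-v_t\rangle\ge0$. Hence
$$\|v_t\|_2^2\le|\langle v_t,u\rangle|\le\sigma\ell\sqrt t\,\|v_t\|_2 .$$
Now write
$$u=v_1+\sum_{t<T}(v_{2t}-v_t)+(u-v_T).$$
The vector $v_1$ satisfies (8) with $t=1$. Both $v_{2t}$ and $v_t$ lie in the cell of level $t$, so their difference satisfies (8). Finally $u-v_T\in2U_T$. □

**The estimator.** Let $\widehat\theta$ minimize $[y-v]$ over $v\in\Theta$. If there are several minimizers, take the one of least Euclidean norm. Then $u=(\widehat\theta-\theta)/2$ lies in $\Theta$ and satisfies $[u]\le[w]$. The Gaussian tail bound and the bound on $|E_t|$ give $E[w]\le C\sigma$. Dividing $u$ by $\max\{1,[w]/\sigma\}$, we obtain
$$E\|S(\widehat\theta-\theta)\|_{\tau,\mu}\le C\sup\{\|Su\|_{\tau,\mu}:u\in\Theta,\ [u]\le\sigma\}. \tag{9}$$

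**Proposition 9** *Let $s>r$ and $0<\kappa\le1$. Suppose that there are dictionaries $\mathcal G_R$ such that, for all $R,k,t$ and all $v\in V(k,t)$,*
$$\big(R^{r+\gamma}\sqrt t\big)^{\kappa}\big(R^{r-s}k^{-\nu}\big)^{1-\kappa}\|Sv\|_{\tau,\mu}\le C\log R. \tag{10}$$
*Then $\mathcal R_\epsilon\le C\ell^6\epsilon^\kappa$. If (10) holds for $t=1$, then $\Omega(\epsilon)\le C\ell^6\epsilon^\kappa$.*

*Proof.* By (7) and (10) with $t=1$, we have $\|S\theta\|_{\tau,\mu}\le CR^{-\kappa s}\log^2R$ on $\Theta$. So the blocks with $R>\epsilon^{-1/s}$ contribute $O(\ell^2\epsilon^\kappa)$. For each of the remaining $O(\ell)$ blocks, put
$$V'(k,t)=\min\{\sigma\sqrt t,Ak^{-\nu}\}\,V(k,t).$$
A minimum is at most a weighted geometric mean, so (10) gives
$$\|Sv\|_{\tau,\mu}\le C\ell\epsilon^\kappa,\qquad v\in V'(k,t). \tag{11}$$
If $\|I_\gamma f\|_2\le\epsilon$, then $\|\theta\|_2\le\sigma$ and $|\theta_0^\alpha|\le C\epsilon$. Thus (6), (7) and (11) prove the claim about $\Omega$.

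For the risk, take $T$ of order $\epsilon^{-2}\ell^{-3}$ and use (9) and Lemma 8. Since $A\le C\le C\ell^{3/2}\sigma\sqrt T$, the vector $u_\infty$ is a sum of $O(\ell)$ vectors from the sets $C\ell^2V'(k,T)$. We claim that each $u'$ satisfying (8) is a sum of $O(\ell)$ vectors from the sets $C\ell^{3/2}V'(k,t)$.

If $\sigma\sqrt t\le AR^{-d\nu}$, then (8) gives $u'\in3\ell\,V'(R^d,t)$ directly. Otherwise let $k_0$ be the least $k$ with $Ak^{-\nu}<\sigma\sqrt t$. Write $u'=\sum_ku_k$ with $u_k\in C\sqrt\ell\,Ak^{-\nu}V(k,t)$. The terms with $k\ge k_0$ have the required form.

If $k_0>1$, let $u''$ be the sum of the other terms. Subtracting the terms with $k\ge k_0$ from $u'$, and using the minimality of $k_0$, we get
$$\|u''\|_2\le C\ell^{3/2}\sigma\sqrt t\le C\ell^{3/2}Ak_0^{-\nu}.$$
Since $k^{1/2-\nu}$ is nondecreasing, both $\|u''\|_1$ and $\sqrt t\,\|u''\|_*$ are at most $C\ell^{3/2}Ak_0^{1/2-\nu}$. Hence $u''\in C\ell^{3/2}V'(k_0,t)$, which proves the claim.

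By (11), each block has risk at most $C\ell^{9/2}\epsilon^\kappa$. Summing over the blocks finishes the proof. □

**A form of (10) in terms of exponents.** Write $k=R^\xi$ and $t=R^\eta$, so that $0\le\xi\le d$ and $\eta\ge0$. Suppose that
$$\|Sv\|_{\tau,\mu}\le C\sqrt{k/t}\;R^{-\zeta/\tau}. \tag{12}$$
Then the left side of (10) is at most $CR^{\Phi}$, where $\Phi=\kappa D-N$. The function $\Phi$ is affine:
$$\Phi(\xi,\eta,\zeta)=\Phi(0,0,0)+\lambda\xi-\frac{1-\kappa}2\,\eta-\frac\zeta\tau,\qquad\lambda=\frac12-(1-\kappa)\nu\ge\frac\kappa2 . \tag{13}$$
For an admissible $\mathcal V$ containing the origin and $\kappa=\kappa(\mathcal V)$, we have $0<\kappa\le1$ and $\Phi\le0$ on $\mathcal V$. For $\kappa=\kappa_0(\mathcal V)$ the same holds on the triples with $\eta=0$.

### 3.2 Two geometric lemmas

**Upper bounds.** We always include in $\mathcal G_R$ the vectors $(e^{-\mathrm ij\cdot x})_j$, for $x$ in a grid of $[-\pi,\pi]^d$ with mesh at most $1/(dR)$ and $O(R^d)$ points. Bernstein's inequality for trigonometric polynomials then gives
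$$\|Sv\|_\infty\le2\|v\|_*\le2\sqrt{k/t},\qquad v\in V(k,t). \tag{14}$$
Consequently (12) for $\tau=2$ implies (12) for all $\tau\ge2$, with the same $\zeta$.

The following lemma is the splitting argument of Tomas (1975), with the extra factor $t^{-1/2}$.

**Lemma 10** *Suppose that a finite measure is written as $\mu=\mu_1+\mu_2$, where $\mu_1$ has a density $\psi$ with $\sum_{j\in\mathbf Z^d}|\psi(x+2\pi j)|\le\Lambda$ for all $x$, and $|\widetilde\mu_2(\omega)|\le\Delta$ for $\|\omega\|_\infty\le R$. After adding at most $R^d$ vectors to $\mathcal G_R$,*
$$\int|Sv|^2d\mu\le(2\pi)^d\Lambda+\Delta\,k/\sqrt t,\qquad v\in V(k,t).$$

*Proof.* By periodicity and Parseval's identity, $\mu_1$ contributes at most $(2\pi)^d\Lambda\|v\|_2^2$. The contribution of $\mu_2$ is $\sum_{j'}\bar v_{j'}\sum_j\widetilde\mu_2(j-j')v_j$. If $\Delta>0$, add to the dictionary the complex conjugates of the vectors $(\widetilde\mu_2(j-j')/\Delta)_j$, $j'\in J_R$. The contribution is then at most $\Delta\|v\|_1\|v\|_*$. □

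We bound $\Lambda$ as follows. If $\mu$ has compact support and satisfies the first condition of (2), then for $0<\rho\le1$
$$\sum_{j\in\mathbf Z^d}\int\big(1+\|x+2\pi j-x'\|/\rho\big)^{-d-1}d\mu(x')\le C\rho^m. \tag{15}$$
Indeed, the periodization of $\mu$ gives mass at most $C2^{ld}\rho^m$ to a ball of radius $2^l\rho$.

Fix a smooth even function $\chi:\mathbf R\to[0,1]$ which equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. Put $\chi_d(\omega)=\prod_i\chi(\omega_i)$.

**Lower bounds.** We use the two-point inequality. If $\|I_\gamma(f_1-f_2)\|_2\le2\epsilon$, the two laws of the observation have overlap $\int\min(dP_1,dP_2)\ge c$. Hence, for every seminorm and every estimator $F$,
$$E_{f_1}\|F-f_1^{(\alpha_0)}\|+E_{f_2}\|F-f_2^{(\alpha_0)}\|\ge c\,\|f_1^{(\alpha_0)}-f_2^{(\alpha_0)}\|. \tag{16}$$
Taking $f_2=-f_1$ gives $\mathcal R_\epsilon\ge c\,\Omega(\epsilon)$. The next lemma combines Knapp's example from restriction theory with Assouad's method.

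**Lemma 11** *Suppose that for all large real $R$ there are a matrix $M$ with $\|M\|\le C_0R$ and $|\det M|=R^\xi$, and at most $R^\eta$ disjoint sets $B_i=\{x:\|M(x-x_i)\|\le1\}$ with $\mu(\bigcup_iB_i)\ge cR^{-\zeta}$. Then, for large $R$,*
$$\mathcal R_\epsilon\ge c\min\{\epsilon R^{D-N},R^{-N}\}.$$
*If $D>0$, it follows that $\mathcal R_\epsilon\ge c\,\epsilon^{\kappa(\xi,\eta,\zeta)}$. If $\eta=0$, the same bounds hold for $\Omega(\epsilon)$.*

*Proof.* Let $\omega_0=2C_0R(1,\dots,1)$ and
$$\psi_i(x)=\varphi(M(x-x_i))\cos(\omega_0\cdot x+\vartheta_i).$$
Choose $\vartheta_i\in\{0,\pi/2\}$ so that $|\psi_i|\ge1/2$ on a set $B_i'\subset B_i$ with $\mu(B_i')\ge\mu(B_i)/2$. The $\psi_i$ have their spectra in a common set of volume $O(R^\xi)$, on which all coordinates of $\omega$ are of order $R$. So, for signs $z_i$ and $H>0$, there is a real Schwartz function $f_z$ with spectrum in this set and $f_z^{(\alpha_0)}=H\sum_iz_i\psi_i$.

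The points $Mx_i$ are $2$-separated, so $\sum_i|\psi_i|\le C$. Hence $\|\sum_iz_i\psi_i\|_2^2\le C\sum_i\|\psi_i\|_1\le CR^{\eta-\xi}$. By Hölder's inequality and Plancherel's theorem,
$$\big\|\,\|\omega\|^s\widehat f_z\big\|_p\le CHR^{s-r+\nu\xi+(\eta-\xi)/2}.$$
Changing one sign changes $I_\gamma f_z$ by at most $CHR^{-r-\gamma-\xi/2}$ in $L_2$. Take
$$H=cR^{\zeta/\tau}\min\{\epsilon R^{D-N},R^{-N}\}$$
with $c$ small. Then all $f_z$ lie in $\mathcal F$, and (16) applies to each pair which differs in one sign.

For the $i$th sign use the seminorm $\int_{B_i'}|\cdot|\,d\mu$. Sum over $i$ and average over $z$. With $B=\bigcup_iB_i'$, this gives $\max_zE_{f_z}\int_B|F-f_z^{(\alpha_0)}|\,d\mu\ge cH\mu(B)$. By Hölder's inequality the maximal $L_\tau(\mu)$ risk is at least $cH\mu(B)^{1/\tau}$, which is the first claim. For the second take $R=\epsilon^{-1/D}$. If $\eta=0$ there is a single bump, and $f_z$ itself gives the bound for $\Omega$. □

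### 3.3 Proof of Theorem 1

**Upper bound.** For each power of two $1\le\rho\le R$, define $\mu_1$ by $\widetilde\mu_1(\omega)=\widetilde\mu(\omega)\chi_d(\omega/\rho)$. By (2) and (15), Lemma 10 applies with $\Lambda=C\rho^{\bar m}$ and $\Delta=C\rho^{-b/2}$. When $\rho=R$ it applies with $\Delta=0$. We put the vectors for all these $\rho$ in the dictionary.

If $k\ge\sqrt t$, choose $\rho$ of order $\min\{R,(k^2/t)^{1/(2\bar m+b)}\}$. Together with (14), this gives
$$\int|Sv|^2d\mu\le C\min\big\{k/t,\ R^{\bar m},\ (k^2/t)^{\bar m/(2\bar m+b)}\big\},\qquad v\in V(k,t). \tag{17}$$
If $k<\sqrt t$, the first term is the smallest and (17) follows from (14). Thus (12) holds with
$$\zeta=Z(\xi,\eta)=\max\Big\{0,\ \ \xi-\eta-\bar m,\ \ \frac{b\xi-(\bar m+b)\eta}{2\bar m+b}\Big\}.$$

The half-strip $0\le\xi\le d$, $\eta\ge0$ is the union of three possibly degenerate regions, on each of which $Z$ is affine:

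- the triangle with vertices $(0,0)$, $(\bar m+b/2,0)$, $(\bar m+b,b)$;
- the quadrilateral with vertices $(\bar m+b/2,0)$, $(d,0)$, $(d,m)$, $(\bar m+b,b)$;
- the region above these two, where $Z=0$.

At the five vertices, $(\xi,\eta,Z)$ runs through $\mathcal V_{m,b}$. Take $\kappa=\kappa(\mathcal V)$. Then $\Phi(\xi,\eta,Z)\le0$ on the first two regions. The same holds on the third, because there $\Phi$ is nonincreasing in $\eta$. This proves (10).

For $\kappa=\kappa_0(\mathcal V)$, the same argument on the segment $\eta=0$ proves (10) for $t=1$. Proposition 9 gives both upper bounds.

**Lower bound.** We apply Lemma 11 near a point where the density of $\mu$ is positive.

- For $(0,0,0)$, take $M$ to be the identity and use one set.
- For $(d,0,m)$ and $(d,m,0)$, let $M$ multiply by $R$. Use one ball in the first case, and of the order of $R^m$ disjoint balls centered on the manifold in the second.
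- For $(\bar m+b,b,0)$, let $M$ multiply $\mathbf R^{\bar m+b}$ by $R$ and fix $\mathbf R^{m-b}$. Use of the order of $R^b$ centers spread along the first factor.
- For $(\bar m+b/2,0,b/2)$, let $M$ multiply the normal space of the first factor by $R$, multiply its tangent space by $R^{1/2}$, and fix $\mathbf R^{m-b}$. By Taylor's formula, one set has mass at least $cR^{-b/2}$. □

**Remark 6.** For hypersurfaces with nonvanishing curvature, the last term in (17) is $(k^2/t)^{1/(d+1)}$. The Schatten class estimates of Frank and Sabin (2017) give the same expression for the $t$th eigenvalue of the quadratic form on one fixed frequency set of size $k$. In the statistical problem that set is unknown, and (17) deals with all such sets at once.

### 3.4 Proof of Theorem 2

Fix $u_0\in[0,1]$ and write $a_i=a_i(u_0)$ and $X=X_{u_0}$. Complete the vectors $e_i=g^{(a_i)}(u_0)/a_i!$ to a basis of $\mathbf R^d$. By analyticity,
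$$g(u_0+u)-g(u_0)=\sum_{i\le d'}u^{a_i}(1+O(u))\,e_i, \tag{18}$$
with analytic remainders.

**Lower bound.** The triples $(0,0,0)$ and $(d,1,0)$ are treated as in Theorem 1. For $(X(\zeta),0,\zeta)$, let $Me_i=R^{\min\{a_i\zeta,1\}}e_i$ for $i\le d'$, and $Me_i=Re_i$ for $i>d'$. By (18), the set of Lemma 11 with center $g(u_0)$ contains the arc $|u-u_0|\le cR^{-\zeta}$. The lemma gives the lower bounds.

**Upper bound.** *Step 1: localization.* Let $h_0=h_0(u_0)$ be a small power of two. Finitely many intervals $|u-u_0|<h_0$ cover $[0,1]$. Split each of them into a central part of length at most $2/R$ and the parts
$$\{u_0\pm hu:1/2\le u\le1\},\qquad 1/R\le h\le h_0,$$
where $h$ is a power of two. There are $O(\log R)$ parts in all. It therefore suffices to prove (12), with $\Phi(\xi,\eta,\zeta)\le0$, for the image $\mu_h$ under $g$ of Lebesgue measure on one part. Write $h=R^{-\zeta_1}$, and put $\zeta_1=1$ for a central part.

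*Step 2: splitting a noncentral part.* Let $\delta=R^{-\zeta_2}$ with $0\le\zeta_2\le1-\zeta_1$, and put
$$G(\zeta_1,\zeta_2)=d-d'+\sum_{i\le d'}\min\{a_i\zeta_1+i\zeta_2,1\}.$$
We show that Lemma 10 applies to $\mu_h$ with
$$\Lambda\le Ch\delta R^{G(\zeta_1,\zeta_2)},\qquad\Delta\le Ch\delta. \tag{19}$$
By (18),
$$P(u):=\omega\cdot g(u_0\pm hu)=\omega\cdot g(u_0)+\sum_{i\le d'}\omega_i'\phi_i(u),\qquad\omega_i'=h^{a_i}\,\omega\cdot e_i .$$
As $h\to0$, the function $\phi_i$ tends to $(\pm u)^{a_i}$ in $C^\infty[1/2,1]$. For these monomials and each $i_0\le d'$, the determinant $\det(\phi_i^{(l)})_{1\le i,l\le i_0}$ is a nonzero multiple of a power of $u$, by Vandermonde's formula. So all these determinants are bounded away from zero if $h_0$ is small.

Choose $0<c_0\le1$ so that $c_0|P^{(l)}|\le\|\omega'\|$ for $1\le l\le d'+1$. Define
$$\Psi(\omega,u)=\prod_{l=1}^{d'}\chi\big(c_0\delta^lP^{(l)}(u)\big),\qquad \widetilde\mu_1(\omega)=h\int_{1/2}^1e^{\mathrm iP(u)}\chi_d(\omega/R)\Psi(\omega,u)\,du .$$

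To bound $\Lambda$, fix $u$ and consider the support of $\omega\mapsto\chi_d(\omega/R)\Psi(\omega,u)$. Let $0\le i_0\le d'$. The coordinates $\omega\cdot e_i$ with $i>i_0$ range over intervals of length $O(R)$. When they are fixed, the map from the other coordinates to $(P'(u),\dots,P^{(i_0)}(u))$ is affine, with determinant of order $h^{a_1+\dots+a_{i_0}}$. The support therefore has volume at most
$$C\min_{0\le i_0\le d'}R^{d-i_0}\prod_{i\le i_0}h^{-a_i}\delta^{-i}=CR^{G(\zeta_1,\zeta_2)} .$$
Since $1/R\le h\delta$, the derivatives of order $l$ in $\omega$ are $O((h\delta)^l)$. So the inverse Fourier transform is bounded by $CR^{G}(1+\|x\|/(h\delta))^{-d-1}$. Now (15) with $m=1$ gives the bound for $\Lambda$.

To bound $\Delta$, we must show that $|\int_{1/2}^1e^{\mathrm iP}(1-\Psi)\,du|\le C\delta$. We use van der Corput's lemma (Stein 1993, Chapter VIII, Section 1.2): if $|P^{(l)}|\ge c\delta^{-l}$ on an interval, with $P'$ monotone in case $l=1$, then on that interval $|\int e^{\mathrm iP}\psi|\le C\delta(\|\psi\|_\infty+\|\psi'\|_1)$.

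If $\omega'=0$ then $\Psi=1$, so let $\omega'\neq0$. The sum $\sum_{l=1}^{d'}|P^{(l)}(u)|$ is of order $\|\omega'\|$, and the derivatives up to order $d'+1$ are $O(\|\omega'\|)$. Hence $[1/2,1]$ splits into $O(1)$ intervals, on each of which $|P^{(l_0)}|\ge c\|\omega'\|$ for some fixed $l_0\le d'$. Consider one of them.

By Rolle's theorem, each $P^{(l)}$ with $l<l_0$ has $O(1)$ intervals of monotonicity, so the corresponding factors of $\Psi$ have bounded variation. Unless $\Psi$ vanishes on the whole interval, $\|\omega'\|\le C\delta^{-l_0}$, and then the other factors have bounded derivatives. So $\Psi$ has total variation $O(1)$. There are two cases.

- If $\|\omega'\|\ge\delta^{-l_0}$, apply van der Corput's lemma with $l=l_0$. When $l_0=1$, integrate by parts instead, using $|P''|\le C|P'|$.
- If $\|\omega'\|<\delta^{-l_0}$, the factors with $l\ge l_0$ equal $1$. Then $1-\Psi$ vanishes outside $O(1)$ intervals, on each of which $P'$ is monotone and $|P^{(l)}|\ge\delta^{-l}$ for some fixed $l<l_0$. Apply the lemma on each.

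This proves (19). We put in the dictionary the vectors of Lemma 10 for all parts and all dyadic $\delta$. Rounding $\delta$ up to a power of two affects only the constants.

*Step 3: the bound on one part.* Given $(\xi,\eta)$, let $\zeta_2\ge0$ be the least number with
$$\xi-\eta/2\le G(\zeta_1,\zeta_2). \tag{20}$$
Since $G(\zeta_1,1-\zeta_1)=d$, we have $\zeta_2\le1-\zeta_1$. We claim that (12) holds for $\mu_h$ with
$$\zeta=\zeta_1+(\zeta_2-\eta/2)_+ . \tag{21}$$
If $\zeta_2\le\eta/2$, this follows from (14), because $\mu_h$ has mass $O(R^{-\zeta_1})$. This case includes the central parts. Otherwise (20) is an equality. Then Lemma 10 and (19) give $\int|Sv|^2d\mu_h\le Ch\delta k/\sqrt t=C(k/t)R^{-\zeta}$.

*Step 4: the inequality $\Phi\le0$.* The function $X$ is piecewise affine, with breakpoints at the numbers $1/a_i$. By the definition of $\mathcal V_g$, we thus have $\Phi(X(z),0,z)\le0$ for $0\le z\le1$. This holds both for $\kappa=\kappa(\mathcal V)$ and for $\kappa=\kappa_0(\mathcal V)$.

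Since $i\le a_i$, we have $G(\zeta_1,\zeta_2)\le X(\zeta_1+\zeta_2)$. Hence (13), (20) and (21) give
$$\Phi(\xi,\eta,\zeta)\le\frac\eta2\Big(\lambda+\frac1\tau-1+\kappa\Big).$$
This settles the case $\eta=0$, which is all that is needed for $\Omega$. It also settles the case $\lambda+1/\tau\le1-\kappa$.

It remains to treat $\kappa=\kappa(\mathcal V)$ with $\lambda+1/\tau>1-\kappa$. Since $\tau\ge2$ and $\kappa\le2\lambda$, we then have $3\lambda>1/2\ge1/\tau$. From (20), (21) and $a_2\ge2$ we get
$$\xi\le d-1+\zeta+\eta,\qquad \xi\le d-2+(1+a_2)\zeta+2\eta .$$
Together with $\xi\le d$, this means that
$$\xi\le\Xi(\eta,\zeta):=d-2+\min\{\eta+\zeta,1\}+\min\{\eta+a_2\zeta,1\}.$$

The segment from $(1,0)$ to $(0,1/a_2)$ cuts $\{\eta,\zeta\ge0,\ \eta+\zeta\le1\}$ into two triangles. The function $\Phi(\Xi(\eta,\zeta),\eta,\zeta)$ is affine on each of them, and it is nonincreasing in both variables where $\eta+\zeta\ge1$. Its maximum is therefore the value of $\Phi$ at one of the triples
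$$(d,1,0),\qquad(d,0,1),\qquad(d-1+1/a_2,\,0,\,1/a_2),\qquad(d-2,0,0).$$
The first three belong to $\mathcal V_g$. The value at the third exceeds the value at the fourth by $[\lambda(a_2+1)-1/\tau]/a_2>0$. Thus $\Phi\le0$ in all cases, and Proposition 9 completes the proof. □

### 3.5 Proof of Theorem 3

We first record two facts, both based on the identity $(\varphi\,Sv)^\wedge=\sum_jv_j\widehat\varphi(\cdot-j)$, whose terms have disjoint supports.

First, $\mathrm{Res}(q,\tau)$ is equivalent to
$$\|Sv\|_{\tau,\mu}\le C_\delta R^\delta\|v\|_q\qquad\text{for all }\delta>0,\ R\ge4,\ v\in\mathbf C^{J_R}. \tag{22}$$
One direction follows by taking $f=\varphi\,Sv$. The other follows from (6) with $\alpha_0=0$, since $|\theta_0^\alpha|$ and $\|\theta^{\alpha,R}\|_q$ are at most $\|\widehat f\|_q$.

Second, if $r=\gamma=0$, then
$$\|v\|_p\le R^{-s}\ \text{ and }\ \|v\|_2\le\rho\qquad\text{imply}\qquad\|Sv\|_{\tau,\mu}\le C\,\Omega(\rho). \tag{23}$$
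To see this, apply the definition of $\Omega$ to small multiples of the real and imaginary parts of $\varphi\,Sv$. We also use $\Omega(K\rho)\le K\Omega(\rho)$ for $K\ge1$.

**(a) implies (b).** The lower bound follows from Lemma 11, as in Theorem 1. Let $q=2d/(d+1)$. For $v\in V(k,t)$ we have $\|v\|_q\le\|v\|_1^{1/d}\|v\|_2^{1-1/d}\le k^{1/(2d)}$. By (14) and (22), inequality (12) holds up to a factor $C_\delta R^\delta$, with
$$\zeta=\tfrac12\big((1-1/d)\xi-\eta\big)_+ .$$
Take $\kappa=\kappa(\mathcal V)$. For fixed $\xi$, the function $\Phi(\xi,\eta,\zeta)$ increases in $\eta$ up to $\eta=(1-1/d)\xi$ and decreases afterwards. Its maximum thus lies on the segment joining the two points of $\mathcal V$, so $\Phi\le0$.

Since $D\ge s>0$, replacing $\kappa$ by $\kappa'\in(0,\kappa)$ gives $\Phi\le-(\kappa-\kappa')s$. This absorbs the factor $R^\delta$ when $\delta$ is small. So Proposition 9 applies to every such $\kappa'$.

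**(b) implies (a).** Take $p=2d/(d+1)$, $r=\gamma=0$ and any $s>0$. Then $N=s$ at both points of $\mathcal V$. By (b), $\mathcal R_\epsilon$ is finite for small $\epsilon$, and hence $\Omega(1)<\infty$. Since $\|v\|_2\le\|v\|_p$, (23) gives $\|Sv\|_{1,\mu}\le C\,\Omega(1)R^s\|v\|_p$. As $s>0$ is arbitrary, this is (22). □

### 3.6 Proofs for Section 2.5

**Proof of Corollary 4.** Let $l$ be the least integer with $l(l+1)/2\ge\bar m$. Then $l-1<\sqrt{2\bar m}$, and $l\le m$ for large $d$. The symmetric matrices of corank at least $l$ form a finite union of manifolds of codimension at least $l(l+1)/2$.

The map $(\omega'',Q)\mapsto Q(\omega'')=\sum_i\omega_i''Q_i$, with $\omega''$ on the unit sphere of $\mathbf R^{\bar m}$, is a submersion. So the pairs for which $Q(\omega'')$ has corank at least $l$ have codimension at least $\bar m$. The sphere has dimension $\bar m-1$, so their projection to the variable $Q$ is a null set. Hence, for almost all $Q$, every $Q(\omega'')$ with $\omega''\ne0$ has rank at least $b=m-l+1$. By compactness, its $b$th singular value is at least $c\|\omega''\|$.

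Write $\omega=(\omega',\omega'')\in\mathbf R^m\times\mathbf R^{\bar m}$. Express $|\widetilde\mu(\omega)|^2$ as a double integral over $x$ and $x+h$. The phase is affine in $x$, so integration in $x$ gives
$$|\widetilde\mu(\omega)|^2\le C\int_{\|h\|\le C}(1+\|Q(\omega'')h\|)^{-m-1}dh\le C\|\omega''\|^{-b}.$$
If $\|\omega'\|\ge C\|\omega''\|$ with $C$ large, the phase of $\widetilde\mu(\omega)$ has no stationary point, and $\widetilde\mu$ decays rapidly. Thus (2) holds.

Theorem 1 gives the bounds with $\kappa_d^-=\kappa(\mathcal V_{m,b})$ and $\kappa_d^+=\kappa(\mathcal V_{m,m})$. Since $b/d\to\varrho$, formula (4) gives the common limit. □

**Proof of Theorem 5.** The lower bound in (5) was noted after (16). For the upper bound, use the estimator of Section 3.1 with $\delta^{-2}/2<T\le\delta^{-2}$, and with only the grid vectors in the dictionary.

By (8) and (23), each vector $u'$ of Lemma 8 satisfies $\|Su'\|_{\tau,\mu}\le C\ell\,\Omega(\epsilon/\delta)$. Since $\nu=1/2$, inequality (14) gives $\|Su_\infty\|_\infty\le C\ell^{3/2}\delta$. The blocks with $R>\epsilon^{-1/s}$ contribute $O(\epsilon)$, because $\|S\theta\|_\infty\le\|\theta\|_1\le CR^{-s}$. Summation proves (5).

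Assume $\mathrm{Res}(q,\tau)$. If $f\in\mathcal F$ and $\|f\|_2\le\rho\le1$, then each block satisfies
$$\|\theta\|_q\le\|\theta\|_1^{1-a}\|\theta\|_2^a\le CR^{-s(1-a)}\rho^a .$$
So (6) and (22) give $\Omega(\rho)\le C\rho^a$. Now take $\delta=\epsilon^{a/(1+a)}$ in (5).

Conversely, if $\mathcal R_\epsilon=O(\epsilon^a)$, then $\Omega(\rho)\le C\rho^a$ for $\rho\le1$. Let $\|v\|_q\le1$. As in (7), $\|v_{[k]}\|_1\le k^{a/2}$ and $\|v_{[k]}\|_2\le k^{(a-1)/2}$. Applying (23) to $R^{-s}k^{-a/2}v_{[k]}$ gives
$$\|Sv_{[k]}\|_{\tau,\mu}\le CR^sk^{a/2}\,\Omega(k^{-1/2})\le CR^s .$$
There are $O(\log R)$ values of $k$, and $s>0$ is arbitrary. Hence (22) holds. □

**Proof of Remark 5.** The functions $f_j(x)=\varphi(x)e^{\mathrm ij\cdot x}$, $j\in J_R$, are orthogonal in $L_2(\mathbf R^d)$. The real and imaginary parts of $cR^{-s}f_j$ lie in $\mathcal F$. Fix $x\in\operatorname{supp}\mu$ and put $b_j=\int K_xf_j$. By Bessel's inequality, the mean squared error at $x$, averaged over these functions, is at least
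$$c\sum_{j\in J_R}\big(R^{-2s-d}|b_j-f_j(x)|^2+\epsilon^2|b_j|^2\big)\ge c\min\{R^{-2s},\epsilon^2R^d\}.$$
Integrate with respect to $\mu$, and take $R$ of order $\epsilon^{-2/(2s+d)}$. □

### 3.7 Proof of Theorem 6

**Upper bound.** Let $\psi$ be smooth, compactly supported in $(-\pi,\pi)^d$, and equal to $1$ on $\operatorname{supp}\mu$. Put $\theta_j=(\psi f)^\wedge(j)$. Then $f(x)=\sum_j\theta_je^{\mathrm ij\cdot x}$ on $\operatorname{supp}\mu$. Since $\widehat\psi$ decays rapidly, $\sum_j(1+\|j\|)^s|\theta_j|\le C$. So each block $\theta$ lies in $\Theta$ with $A=CR^{-s}$. We estimate $\theta_0$ by a sample mean, and treat the blocks with $R>\epsilon^{-1/s}$ as before.

For a unit vector $e$, the variables $Y_i\psi(X_i)\overline{Se(X_i)}$ have mean $\langle e,\theta\rangle$ and second moment at most $C$, because $|f|\le L$. We estimate their real and imaginary parts by medians of means, direction by direction, as in Lugosi and Mendelson (2019). By the inequalities of Chebyshev and Hoeffding, the median of the means of $H\le n$ disjoint groups of size $\lfloor n/H\rfloor$ errs by more than $C\sqrt{H/n}$ with probability at most $e^{-H/8}$.

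For $e\in E_t$ take $H=\lceil C_1t\ell^2\rceil$ with $C_1$ large. This is allowed for large $n$, since $T\ell^2=o(n)$ in the proof of Proposition 9. The bound on $|E_t|$ does not depend on $\sigma$. So, with $\sigma=C\epsilon$ and $C$ large, with probability at least $1-1/n$ all the estimates $\widehat m_{t,e}$ in a block satisfy
$$|\widehat m_{t,e}-\langle e,\theta\rangle|\le\sigma\ell\sqrt t .$$

Let $\widehat\theta$ minimize $\max_{t,e}|\widehat m_{t,e}-\langle e,v\rangle|/(\ell\sqrt t)$ over $v\in\Theta$. On the above event, $u=(\widehat\theta-\theta)/2$ lies in $\Theta$ and satisfies $[u]\le\sigma$. So the proof of Proposition 9 applies. Off that event the loss in the block is at most $2A$.

**Lower bound.** The functions of Lemma 11 have their spectra where $\|\omega\|$ is of order $R$. They therefore belong to the present class if the constant in $H$ is small. With Gaussian errors, the Kullback–Leibler divergence between two of them is at most $n\|f_z-f_{z'}\|_2^2/2$. Hence (16) holds, and the proof of Lemma 11 is unchanged. □

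## 4 Discussion

At a point, the parameter $p$ affects only the constant in the minimax risk. On a submanifold it affects the rate, and for $p<2$ the shape of the manifold can affect it as well. A function with a small spectrum can be concentrated along a flat piece at little cost in energy, whereas it can follow a curved piece only for a short distance. The triples with $\eta=0$ measure this effect and give the error of optimal recovery. The triples with $\eta>0$ give the additional cost of random noise.

Our bounds determine exponents. We have not found the exact logarithmic factors, and the constants depend on $d$, so Corollary 4 is a statement about exponents only. The estimator depends on $\mu$ and on the class, and it uses exponentially many test directions. We do not know whether the rates can be attained in polynomial time.

Theorem 1 gives upper and lower bounds for every surface measure, but they need not agree. The circular cone in $\mathbf R^3$, away from its vertex, is a natural next case. It has the same Fourier decay as the cylinder, but our construction for the triple $(\bar m+b,b,0)$ needs parallel generators. It is open whether the cone and the cylinder have the same minimax rate.

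## References

Barron, A. R. (1993), 'Universal approximation bounds for superpositions of a sigmoidal function', *IEEE Trans. Inform. Theory* **39**, 930–945.

Barron, A. R. (1994), 'Approximation and estimation bounds for artificial neural networks', *Machine Learning* **14**, 115–133.

Birgé, L. (1983), 'Approximation dans les espaces métriques et théorie de l'estimation', *Z. Wahrsch. Verw. Gebiete* **65**, 181–237.

Carl, B. (1985), 'Inequalities of Bernstein–Jackson-type and the degree of compactness of operators in Banach spaces', *Ann. Inst. Fourier* **35**(3), 79–118.

Christ, M. (1985), 'On the restriction of the Fourier transform to curves: endpoint results and the degenerate case', *Trans. Amer. Math. Soc.* **287**, 223–238.

Donoho, D. L. (1994), 'Statistical estimation and optimal recovery', *Ann. Statist.* **22**, 238–270.

Donoho, D. L., Johnstone, I. M., Kerkyacharian, G. and Picard, D. (1995), 'Wavelet shrinkage: asymptopia?', *J. Roy. Statist. Soc. B* **57**, 301–369.

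Donoho, D. L. and Liu, R. C. (1991), 'Geometrizing rates of convergence III', *Ann. Statist.* **19**, 668–701.

Drury, S. W. (1985), 'Restrictions of Fourier transforms to curves', *Ann. Inst. Fourier* **35**(1), 117–123.

Frank, R. L. and Sabin, J. (2017), 'Restriction theorems for orthonormal functions, Strichartz inequalities, and uniform Sobolev estimates', *Amer. J. Math.* **139**, 1649–1691.

Juditsky, A. and Nemirovski, A. (2020), 'On polyhedral estimation of signals via indirect observations', *Electron. J. Stat.* **14**, 458–502.

Klemelä, J. (n.d.), 'Optimal recovery and statistical estimation in $L_p$ Sobolev classes', manuscript, Universität Heidelberg.

Kpotufe, S. and Martinet, G. (2021), 'Marginal singularity and the benefits of labels in covariate-shift', *Ann. Statist.* **49**, 3299–3323.

Le Cam, L. (1973), 'Convergence of estimates under dimensionality restrictions', *Ann. Statist.* **1**, 38–53.

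Lugosi, G. and Mendelson, S. (2019), 'Near-optimal mean estimators with respect to general norms', *Probab. Theory Relat. Fields* **175**, 957–973.

Ma, S. and Yang, Y. (2026), 'Minimax rates for learning spectral Barron functions by deep ReLU neural networks', arXiv:2609.39020.

Micchelli, C. A. and Rivlin, T. J. (1977), A survey of optimal recovery, *in* 'Optimal Estimation in Approximation Theory', Plenum, New York, pp. 1–54.

Mockenhaupt, G. (2000), 'Salem sets and restriction properties of Fourier transforms', *Geom. Funct. Anal.* **10**, 1579–1587.

Nemirovskii, A. S. (1985), 'Nonparametric estimation of smooth regression functions', *Soviet J. Comput. Systems Sci.* **23**(6), 1–11.

OpenAI (2026), 'Elliptic capacity propagation and Fourier restriction to the sphere', preprint, github.com/openai/math.

Pathak, R., Ma, C. and Wainwright, M. J. (2022), A new similarity measure for covariate shift with applications to nonparametric regression, *in* 'Proceedings of the 39th International Conference on Machine Learning'.

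Pisier, G. (1981), Remarques sur un résultat non publié de B. Maurey, *in* 'Séminaire d'Analyse Fonctionnelle 1980–1981', Exp. 5, École Polytechnique, Palaiseau.

Rudelson, M. and Vershynin, R. (2008), 'On sparse reconstruction from Fourier and Gaussian measurements', *Comm. Pure Appl. Math.* **61**, 1025–1045.

Stein, E. M. (1993), *Harmonic Analysis: Real-Variable Methods, Orthogonality, and Oscillatory Integrals*, Princeton University Press, Princeton, New Jersey.

Tomas, P. A. (1975), 'A restriction theorem for the Fourier transform', *Bull. Amer. Math. Soc.* **81**, 477–478.

Zygmund, A. (1974), 'On Fourier coefficients and transforms of functions of two variables', *Studia Math.* **50**, 189–201.
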